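\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\def\E{\mathbb E}\def\ind{{\bf 1}}\def\eps{\varepsilon}\def\bu{\bullet}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cI{\mathcal I}\def\cK{\mathcal K}
\def\cR{\mathcal R}\def\cX{\mathcal X}

\begin{document}
\title{\bf Finite-order controllers for delayed stochastic LQ problems:\\
A trichotomy for scalar systems with controlled noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
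\maketitle

\noindent{\bf Abstract:}\quad The optimal feedback of a stochastic linear quadratic problem with delay generally has infinite-dimensional memory. We ask how much is lost by the best time-varying linear controller of order $N$, with no prescribed bound on its gains. The question is answered on a finite horizon for scalar systems with constant coefficients, one pointwise delay, positive weights, and the control in the diffusion term. With one Brownian motion there are three regimes. If the delayed state is absent from the diffusion, controllers of one fixed order come arbitrarily close to the optimal cost. Suppose instead that it is present, and that the optimal state becomes random before the last delay interval. If the drift has no delayed control, the loss is asymptotic to $c/N$ with an explicit $c>0$. If the drift has a delayed control, the loss lies between two decaying exponentials in $N$. The exponential rate is reached by storing information in the plant, and any independent additive noise turns it back into $1/N$.

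\section{Introduction}

\subsection{Delayed control problems with finite memory}

Fix a delay $\delta>0$ and a horizon $T>\delta$. Let $W,W_0$ be independent standard Brownian motions and let $\mathbb F$ be their augmented filtration. We study the scalar state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&dx(t)=\beta(t)dt+\Sigma(t)dW(t)+\sigma_0\,dW_0(t),\qquad t\in(0,T),\\
&\beta(t)=A_1x(t)+A_2x(t-\delta)+B_1u(t)+B_2u(t-\delta)+b,\\
&\Sigma(t)=C_1x(t)+C_2x(t-\delta)+D_1u(t)+\sigma,\\
&x=\xi\ \text{ on }[-\delta,0],\qquad u=\varsigma\ \text{ on }[-\delta,0),
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(u)=\E\int_0^T\big[Q_1x(t)^2+Q_2x(t-\delta)^2+R_1u(t)^2+R_2u(t-\delta)^2\big]dt.
\end{equation}
For $\sigma_0=0$ this is the scalar, constant-coefficient instance of the pointwise delay model of Meng--Wang--Zhang \cite[Subsection 4.3]{MWZ}. The second noise is included to test the robustness of the results. Our standing assumption is the following.

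\medskip
{\bf(A1)} The coefficients are real constants with $D_1\ne0$, $Q_1,R_1>0$ and $Q_2,R_2\ge0$. The functions $\xi,\varsigma$ are deterministic, bounded and measurable.
\medskip

{\bf Problem (P).} Minimize $J$ over $L^2_{\mathbb F}(0,T)$. The infimum is denoted by $V$.
\medskip

A \emph{controller with $N$ registers} has an internal state $m(t)\in\mathbb R^N$, with $m(0)$ deterministic, and acts by
\begin{equation}\label{registers}
dm=({\bf F}(t)m+{\bf f}(t))dt+{\bf g}(t)dx,\qquad u(t)={\bf h}(t)^\top m(t)+v(t).
\end{equation}
Its coefficients are deterministic and bounded, and affine updates of $m$ are allowed at finitely many deterministic times. Every such controller has order at most $N$ in the sense of Definition \ref{def} below.

\medskip
{\bf Problem (P$_N$).} Minimize $J$ over all linear controllers of order at most $N$. The infimum is denoted by $V_N$.

\subsection{Motivations}

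Three lines of work lead to Problem (P$_N$).

{\bf I.} The optimal feedback is known. Liang--Xu--Zhang \cite{LXZ} treated state delay and control delay separately. Meng--Wang--Zhang \cite{MWZ}, building on the Volterra theory of Hamaguchi--Wang \cite{HW}, allowed both at once and obtained
\[
u^*(t)=K_1(t)x^*(t)+\int_0^tK_2(t,s)x^*(s)ds+K_3(t)x^*(t-\delta)+\int_0^tK_4(t,s)u^*(s)ds+v(t).
\]
The gain $K_3$ arises when the control and the delayed state meet in the diffusion. Their derivation uses only finite-dimensional processes, but a device that evaluates $K_3(t)x^*(t-\delta)$ must store a segment of a nowhere differentiable path.

{\it {\bf(Q1)}: How fast does $V_N$ tend to $V$, and can $V_N=V$ hold for a finite $N$?}

\medskip
{\bf II.} Finite-dimensional approximation of delay systems has a long history.

$\bullet$ Approximation of the plant: Gibson \cite{Gi} approximated the Riccati equation of a hereditary system. Fischer--Nappo \cite{FN} bounded the error of time discretization. Federico--Tankov \cite{FT} gave exact and approximate Markov representations of distributed delays.

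$\bullet$ Approximation of a transfer function: Glover--Lam--Partington \cite{GLP} showed through Hankel singular values that a rational function times a pure delay can be approximated only at an algebraic rate. Recent $H^2$ lower bounds for a discrete delay are in \cite{BB}.

$\bullet$ Reduction of the controller: Bernstein--Hyland \cite{BH} found optimality conditions for compensators of fixed order. Anderson--Liu \cite{AL} discuss the approximation of a given controller in a norm weighted by the closed loop.

These works do not determine the order of $V_N-V$, since a good controller need not approximate the optimal one.

{\it {\bf(Q2)}: When is approximating the optimal feedback asymptotically the best choice?}

\medskip
{\bf III.} The plant \eqref{state} is itself a delay line: the pair $(x(t),u(t))$ reappears in the drift at time $t+\delta$, masked by noise. Signalling through a plant is familiar in decentralized control \cite{Wi,AM}. Here a controller could signal to its own future, and it has some power over the noise because $D_1\ne0$.

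{\it {\bf(Q3)}: Can a linear controller borrow the memory of the plant, and how much can it gain?}

\subsection{Contributions and novelties}

Let (A1) hold and $\sigma_0=0$. In the last two rows below, assume also that the optimal state is not deterministic on $[0,T-\delta]$. This is Assumption (A2), which cannot be dropped. We prove the following trichotomy, which answers (Q1).
\begin{center}
\begin{tabular}{lll}\hline
$C_2=0$ & $V_N=V$ for all $N\ge N_0$ & Theorem \ref{finite}\\
$C_2\ne0$, $B_2\ne0$ & $c\,2^{-25N}\le V_N-V\le C\,2^{-N/2}$ & Theorem \ref{exp}\\
$C_2\ne0$, $B_2=0$ & $V_N-V\sim\Lambda(\kappa)/(\pi^2N)$, with $\Lambda(\kappa)>0$ & Theorem \ref{alg}\\ \hline
\end{tabular}
\end{center}
\begin{itemize}
\item In the first two regimes we construct controllers that write numbers into the plant and read them back after cancelling the noise. In the second regime, cancelling the noise requires the very quantity that has to be remembered. A recursive scheme overcomes this and produces $2^L$ samples per delay interval from $2L+O(1)$ registers. We also show that no linear controller achieves a superexponential rate. This answers (Q3).
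\item In the third regime, and whenever $C_2\sigma_0\ne0$, approximating the optimal feedback is asymptotically optimal. The exact constant is the value of a convex problem that distributes memory over a sliding window. This answers (Q2).
\end{itemize}
The construction borrows superposition with successive cancellation from information theory \cite{Co}, and its dyadic schedule resembles logarithmic checkpointing \cite{Gr}. The factor $\pi^{-2}$ is the classical Karhunen--Lo\`eve constant of Brownian motion \cite{Ri}. We know of no earlier determination of the order of $V_N-V$ for this problem.

Section 2 collects the facts about the optimal feedback that we need. The three theorems are stated in Section 3 and specialized in Section 4. Section 5 lists what remains open, and the proofs are in the Appendix.

\section{Preliminary}

The letters $c,C$ denote positive constants that depend on the data of Problem (P), but not on $N$ or the controller. For a random variable $z$, put $z^\circ=z-\E z$ and $\|z\|_2=(\E|z|^2)^{1/2}$. Each control determines
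\[
M(t)=\int_0^t\Sigma\,dW+\sigma_0W_0(t),\qquad S(t)=\E\Sigma(t)^2+\sigma_0^2.
\]
With $Q=Q_1+Q_2\ind_{(0,T-\delta)}$ and $R=R_1+R_2\ind_{(0,T-\delta)}$, the cost is $\E\int_0^T(Qx^2+Ru^2)dt$ plus a constant.

A kernel $k\in L^2((0,T)^2)$ is identified with its integral operator. We write $\|k\|$ for its Hilbert--Schmidt norm, $\|k\|_{\rm op}$ for its operator norm, and $\top$ for adjoints. The kernel is \emph{causal} if $k(t,s)=0$ for $t<s$, and \emph{bounded} if it is a bounded function. Functions of one variable act by multiplication. Let $\cI$ be the kernel $\ind_{t>s}$, let $(\cD f)(t)=f(t-\delta)\ind_{t>\delta}$, and put
\[
\cA=A_1+A_2\cD,\qquad \cB=B_1+B_2\cD,\qquad \cC=C_1+C_2\cD.
\]
If $k$ is bounded and causal, so is $(1+k)^{-1}-1$. For such $k$ we write $(k\bu x)(t)=\int_0^tk(t,s)dx(s)$. The stochastic Fubini theorem gives $l(k\bu x)=(lk)\bu x$ when $l$ is $\cD$, a bounded function or a bounded causal kernel. The It\^o isometry reads
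\begin{equation}\label{iso}
\E|(k\bu M)(t)|^2=\int_0^tk(t,s)^2S(s)ds.
\end{equation}

\begin{definition}\label{def}
The \emph{order} $\ord k$ of a kernel is the supremum, over $\tau\in(0,T)$, of the rank of its restriction to $(\tau,T)\times(0,\tau)$. A \emph{linear controller} $(k,v)$ consists of a bounded causal kernel and a bounded function, both deterministic. It acts by $u=v+k\bu x$, and its order is $\ord k$.
\end{definition}

This is the usual rank notion for time-varying systems \cite{DV}. The order is subadditive, is at most the rank, and does not grow under multiplication by functions of $t$ or $s$. By Picard iteration, each closed-loop system has a unique solution, with bounded second moments. The kernel of \eqref{registers} is ${\bf h}(t)^\top\Phi(t,s){\bf g}(s)$, where $\Phi(t,s)=\Phi(t,\tau)\Phi(\tau,s)$ is the transition matrix. Its order is therefore at most $N$.

The first proposition is a completion of squares; compare \cite[Section 4]{HW}. We prove it directly in the form used here.

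\begin{proposition}\label{square}
Let {\rm(A1)} hold. There are a continuous function $P$, positive on $[0,T)$, bounded functions $u_0,v^*$, bounded causal kernels $U,\Gamma$, and self-adjoint operators $H,\widehat H\ge c$ such that every control satisfies
\begin{equation}\label{gap}
J(u)-V=\E\langle Hw,w\rangle=\E\langle\widehat He,e\rangle,\qquad w=u-u_0-U\bu M,\qquad e=u-v^*-\Gamma\bu x.
\end{equation}
Both $H$ and $\widehat H$ differ from $\cR=R+D_1^2P$ by a bounded kernel. The controller $(\Gamma,v^*)$ is optimal. If its outcome is marked by stars, then $S^*$ is bounded and
\begin{equation}\label{stable}
\E\int_0^T\big(|\beta-\beta^*|^2+|\Sigma-\Sigma^*|^2\big)dt+\int_0^T\big|\sqrt S-\sqrt{S^*}\big|^2dt\le C\big(J(u)-V\big).
\end{equation}
\end{proposition}

Put $K_3=-D_1C_2P/\cR$. This is the gain of \cite{MWZ}, with $P$ in the role of their $\mathcal G_1$. Call a kernel \emph{regular} if it is a finite sum of terms $a(t)Y(t,s)$, where $a$ is bounded, $Y$ is bounded and causal, and $Y(\cdot,s)$ is Lipschitz on $(s,T)$ uniformly in $s$.

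\begin{proposition}\label{structure}
Let {\rm(A1)} hold and $n=\lceil T/\delta\rceil$.

{\rm(i)} For every bounded causal $l$, the kernel $U(1+l)-K_3\cD\cI$ is regular. The kernel $\Gamma$ has the form $U(1+l)$.

{\rm(ii)} There are an integer $q$, depending only on $n$, and bounded $\mathbb R^q$-valued functions $\alpha_j,\phi$ with
\begin{equation}\label{separable}
\Gamma(t,s)=\sum_{j=0}^n\ind_{t-s>j\delta}\,\alpha_j(t)^\top\phi(s).
\end{equation}

{\rm(iii)} If $B_2=C_2=0$, one can take $\alpha_j=0$ for $j\ge2$. If also $A_2=0$, then $\ord\Gamma\le1$.
\end{proposition}

\begin{lemma}\label{basic}
Let {\rm(A1)} hold and let $(k,v)$ be a linear controller.

{\rm(i)} The processes $x^\circ,u^\circ$ have the form $l\bu M$ with bounded causal kernels $l$.

{\rm(ii)} For constants $a_1,a_2$, put $dO=dx^\circ-(a_1x^\circ+a_2u^\circ)dt$ and $\Theta=(1-a_1\cI-a_2k)^{-1}$. Then $l\bu x^\circ=(l\Theta)\bu O$ for bounded causal $l$. Moreover, $\ord\big((c_1\cI+c_2k)\Theta\big)\le\ord k+1$ for all constants $c_1,c_2$.

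{\rm(iii)} One can change $v$, with an arbitrarily small effect on the cost, so that $\inf S>0$.
\end{lemma}

\section{The value of Problem (P$_N$)}

\subsection{A fixed order can be enough}

\begin{theorem}\label{finite}
Let {\rm(A1)} hold and $\sigma_0=C_2=0$. There is $N_0$, depending only on $\lceil T/\delta\rceil$, such that $V_N=V$ for all $N\ge N_0$. The infimum is approached by controllers with $N_0$ registers.
\end{theorem}

When $C_2=0$, the choice $u=-(C_1x+\sigma)/D_1$ switches the noise off. Doing so on very short intervals costs almost nothing and exposes the delayed terms of the drift.

\subsection{The exponential regime}

The lower bounds require some randomness that has to be remembered.

\medskip
{\bf(A2)} The function $S^*$ is not a.e.\ zero on $(0,T-\delta)$.

\begin{remark}
If (A2) fails, $x^*$ is deterministic up to $T-\delta$. Then $u^*$ is generated by the kernel $\Gamma(t,s)\ind_{s>T-\delta}$, which has finite order by \eqref{separable}.

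Assumption (A2) is automatic for $\sigma_0\ne0$. For $\sigma_0=0$ and $C_2\ne0$, it fails only on a proper linear subspace of the data $(\xi,\varsigma,b,\sigma)$. Indeed, $\Sigma^*$ is linear in these data. Also $R\,\E u^*+D_1P\,\E\Sigma^*$ is Lipschitz, by the Euler equation for $u_0=\E u^*$ in the Appendix. Hence $\Sigma^*=0$ near $t=0$ forces $\xi$ to agree a.e.\ with a Lipschitz function near $-\delta$.
\end{remark}

\begin{theorem}\label{exp}
Let {\rm(A1)--(A2)} hold, $\sigma_0=0$ and $B_2C_2\ne0$. Then
\[
c\,2^{-25N}\le V_N-V\le C\,2^{-N/2},\qquad N\ge1.
\]
The upper bound is achieved by controllers with $N$ registers and does not need {\rm(A2)}.
\end{theorem}

\begin{remark}
Suppose the controller still knows $x(t)$ exactly at time $t+\delta$. It can then reduce the noise intensity at time $t+\delta+r$ to $O(r)$. Since $\int_0dr/r$ diverges, controls applied just after $t$ can be recovered from the drift with any precision. One exact sample thus gives access to other stored samples, which in turn give access to more.

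The rate cannot be explained by approximation of $\Gamma$. By Proposition \ref{structure}(i) and Lemma \ref{approx}, kernels of order $N$ stay at distance at least $cN^{-1/2}$ from $\Gamma$. The gains in our construction grow extremely fast with $N$, so it is not a practical design.
\end{remark}

\subsection{The algebraic regime}

Call $\rho\ge0$ on $(0,T-\delta)$ \emph{feasible} if its integral over every interval of length at most $\delta$ is at most one. With the convention $0/0=0$, define
\begin{equation}\label{Lambda}
\Lambda(\kappa)=\inf_{\rho\ \rm feasible}\int_0^{T-\delta}\frac{\kappa(s)^2}{\rho(s)}ds,\qquad
\kappa(s)=|K_3(s+\delta)|\sqrt{\cR(s+\delta)S^*(s)}.
\end{equation}
Here $N\rho(s)ds$ stands for the number of registers that describe the path on $(s,s+ds)$. Each of them is occupied for a time $\delta$. The Cauchy--Schwarz inequality and the choice $\rho=\kappa/\|\kappa\|_{L^1}$ give
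\begin{equation}\label{Lbounds}
\sup_{|I|\le\delta}\Big(\int_I\kappa\Big)^2\le\Lambda(\kappa)\le\|\kappa\|_{L^1}^2,
\end{equation}
where $I$ runs over subintervals of $(0,T-\delta)$.

\begin{theorem}\label{alg}
Let {\rm(A1)--(A2)} hold and $C_2\ne0$. If $B_2=0$ or $\sigma_0\ne0$, then
\[
\lim_{N\to\infty}N(V_N-V)=\frac{\Lambda(\kappa)}{\pi^2}>0.
\]
\end{theorem}

\section{Important cases}

The corollaries below follow at once from Section 3.

\subsection{Case I: Systems with state delays only}

Let $B_2=\sigma_0=0$. This is the scalar state delay model of \cite{LXZ} and \cite[Subsection 4.2]{MWZ}.

\begin{corollary}
Let {\rm(A1)--(A2)} hold and $B_2=\sigma_0=0$. Then $V_N=V$ for some $N$ if and only if $C_2=0$. If $C_2\ne0$ and $T\le2\delta$, then
\[
\lim_{N\to\infty}N(V_N-V)=\frac{D_1^2C_2^2}{\pi^2}\bigg(\int_\delta^T\frac{P(t)\sqrt{S^*(t-\delta)}}{\sqrt{R_1+D_1^2P(t)}}dt\bigg)^2.
\]
\end{corollary}

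\subsection{Case II: Systems with state and control delays}

Let $N(\eps)$ be the least $N$ with $V_N-V\le\eps$.

\begin{corollary}
Let {\rm(A1)--(A2)} hold and $B_2C_2\ne0$. As $\eps\to0$, we have $N(\eps)\asymp\log(1/\eps)$ if $\sigma_0=0$, whereas $N(\eps)\sim\Lambda(\kappa)/(\pi^2\eps)$ for every $\sigma_0\ne0$.
\end{corollary}

\begin{remark}
The exponential regime uses $C_2$, $D_1$ and $B_2$ together. It is present in the model of \cite{MWZ}, and absent from \eqref{state} when only the state or only the control is delayed.
\end{remark}

\section{Concluding remarks}

For scalar systems with controlled noise, the order that a linear controller needs depends on whether it can read the memory of the plant. We have not determined the best exponent in Theorem \ref{exp}, and the number $25$ has not been optimized. Vector states, time-varying coefficients, distributed delays and prescribed bounds on the gains are not treated here.

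\begin{thebibliography}{99}\small
\bibitem{AL} B. D. O. Anderson and Y. Liu. Controller reduction: concepts and approaches. \emph{IEEE Trans. Automat. Control}, 34:802--812, 1989.
\bibitem{AM} B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control}, 26:1133--1139, 1981.
\bibitem{BB} L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard Marre, and R. Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295, 2026.
\bibitem{BH} D. S. Bernstein and D. C. Hyland. The optimal projection equations for finite-dimensional fixed-order dynamic compensation of infinite-dimensional systems. \emph{SIAM J. Control Optim.}, 24:122--151, 1986.
\bibitem{Co} T. M. Cover. Broadcast channels. \emph{IEEE Trans. Inform. Theory}, 18:2--14, 1972.
\bibitem{DV} P. Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
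\bibitem{FT} S. Federico and P. Tankov. Finite-dimensional representations for controlled diffusions with delay. \emph{Appl. Math. Optim.}, 71:165--194, 2015.
\bibitem{FN} M. Fischer and G. Nappo. Time discretisation and rate of convergence for the optimal control of continuous-time stochastic systems with delay. \emph{Appl. Math. Optim.}, 57:177--206, 2008.
\bibitem{Gi} J. S. Gibson. Linear-quadratic optimal control of hereditary differential systems: infinite dimensional Riccati equations and numerical approximations. \emph{SIAM J. Control Optim.}, 21:95--139, 1983.
\bibitem{GLP} K. Glover, J. Lam, and J. R. Partington. Rational approximation of a class of infinite-dimensional systems I, II. \emph{Math. Control Signals Systems}, 3:325--344, 1990, and 4:233--246, 1991.
\bibitem{Gr} A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim. Methods Softw.}, 1:35--54, 1992.
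\bibitem{HW} Y. Hamaguchi and T. Wang. Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations. arXiv:2204.10239.
\bibitem{LXZ} X. Liang, J. Xu, and H. Zhang. Solution to stochastic LQ control problem for It\^o systems with state delay or input delay. \emph{Systems Control Lett.}, 113:86--92, 2018.
\bibitem{MWZ} W. Meng, T. Wang, and J.-F. Zhang. Closed-loop solvability of delayed control problems: A stochastic Volterra system approach. arXiv:2510.02674, 2025.
\bibitem{Ri} K. Ritter. \emph{Average-Case Analysis of Numerical Problems}. Lecture Notes in Math. 1733, Springer, 2000.
\bibitem{Wi} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6:131--147, 1968.
\end{thebibliography}

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}\setcounter{theorem}{0}

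{\bf The proof of Proposition \ref{square}:}
\begin{proof}
Step 1: We construct $P$ and $U$. The kernels $\cX=(1-\cI\cA)^{-1}\cI$ and $\cG=\cX\cB$ are bounded and causal. For bounded $P\ge0$, $z\in\mathbb R$, and $f\in L^2(0,T)$ vanishing on $(0,s)$, put
\[
j_P(s,z,f)=\int_s^T\big[Qg^2+Rf^2+P(\cC g+D_1f)^2\big]dt,\qquad g=z\cX(\cdot,s)+\cG f.
\]
The quadratic part in $f$ is $\langle Hf,f\rangle$, where
\[
H=R+\cG^\top Q\cG+(\cC\cG+D_1)^\top P(\cC\cG+D_1)\ge R_1,
\]
and $H-\cR$ is a bounded kernel. Denote the minimizer by $zU(\cdot,s)$ and the minimum by $z^2\Phi_P(s)$. The projections onto $L^2(s,T)$ are strongly continuous in $s$, and the compressions of $H$ have uniformly bounded inverses. Hence $U(\cdot,s)\in L^2$ and $\Phi_P(s)$ are bounded and continuous in $s$. The Euler equation is
\begin{equation}\label{euler}
\cR U=-D_1P\cC X_*-\cB^\top\Psi\qquad\text{for }t>s,
\end{equation}
where $X_*=\cX+\cG U$ and $\Psi=\cX^\top\big(QX_*+\cC^\top P(\cC X_*+D_1U)\big)$. Thus $X_*,\Psi$, and then $U$, are bounded in terms of $\|P\|_\infty$. For $t>s$,
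\begin{equation}\label{hamilton}
\partial_tX_*=\cA X_*+\cB U,\qquad -\partial_t\Psi=\cA^\top\Psi+QX_*+\cC^\top P(\cC X_*+D_1U),
\end{equation}
with $X_*(s+,s)=1$ and $\Psi(T,s)=0$.

Taking $f=0$ gives $\Phi_P(s)\le C_0+C_0\int_s^TP$ for a constant $C_0$. So $P\mapsto\Phi_P$ preserves the set $\{0\le P(s)\le C_0\exp(C_0(T-s))\}$. On this set, inserting the minimizer for one weight into the functional for another gives
\[
|\Phi_P-\Phi_{P'}|(s)\le C\int_s^T|P-P'|dt.
\]
Picard iteration yields a fixed point $P=\Phi_P$. It is continuous, and positive on $[0,T)$ because $Q_1>0$.

Step 2: We prove the first identity. Represent a control as
\[
u(t)=\E u(t)+\int_0^tu_1(t,s)dW(s)+\int_0^tu_2(t,s)dW_0(s).
\]
Since $x^\circ=\cX\bu M+\cG u^\circ$, the It\^o isometry gives
\[
J(u)+\E\int_0^TP\Sigma^2dt=\bar J(\E u)+\E\int_0^T\big[j_P(s,\Sigma(s),u_1(\cdot,s))+j_P(s,\sigma_0,u_2(\cdot,s))\big]ds.
\]
Here $\bar J(\E u)$ is $\int_0^T[Q(\E x)^2+R(\E u)^2+P(\E\Sigma)^2]dt$ plus a constant, and its quadratic part is $H$. At its minimizer $u_0$ we have $Ru_0+D_1P\,\E\Sigma=-\cG^\top(Q\,\E x+\cC^\top P\,\E\Sigma)$. Hence $u_0$ is bounded and the right-hand side is Lipschitz. Now substitute
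\[
j_P(s,z,f)=P(s)z^2+\big\langle H(f-zU(\cdot,s)),f-zU(\cdot,s)\big\rangle.
\]
The terms $P\Sigma^2$ cancel, and $J(u)$ equals a constant plus $\E\langle Hw,w\rangle$.

Step 3: Put
\[
\Gamma=(1+U\cB)^{-1}U(1-\cA\cI),\qquad \widehat H=(1+U\cB)^\top H(1+U\cB).
\]
We have $dM=dx-\beta dt$, and $\beta-(\cA\cI)\bu x-\cB u$ is a fixed bounded deterministic function. Therefore $w=(1+U\cB)e$ for a suitable bounded $v^*$. The controller $(\Gamma,v^*)$ makes $e=0$, so the constant in Step 2 is $V$.

Finally, let $\varphi(t)=\E\int_0^t|u-u^*|^2ds$. The state equation gives $\E\int_0^t(|\beta-\beta^*|^2+|\Sigma-\Sigma^*|^2)ds\le C\varphi(t)$. From $u-u^*=e+\Gamma\bu(x-x^*)$ we get $\varphi(t)\le2\E\|e\|_{L^2}^2+C\int_0^t\varphi$. Gronwall's inequality and $|\sqrt S-\sqrt{S^*}|\le\|\Sigma-\Sigma^*\|_2$ prove \eqref{stable}.
\end{proof}

{\bf The proof of Proposition \ref{structure}:}
\begin{proof}
(i) By \eqref{hamilton}, the kernels $X_*$, $\cD X_*-\cD\cI$ and $\cB^\top\Psi$ are uniformly Lipschitz in $t\in(s,T)$. So $U-K_3\cD\cI$ is regular by \eqref{euler}. Composing $\cD\cI$ or a regular kernel with a bounded causal $l$ on the right gives a regular kernel. The definition of $\Gamma$ gives
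\begin{equation}\label{GU}
\Gamma=U(1-\cA\cI-\cB\Gamma).
\end{equation}

(ii) Cut $\{0<s<t<T\}$ along the lines on which $t$, $s$ or $t-s$ belongs to $\delta\mathbb Z$. The indicator of each piece has the form $\ind_I(t)\ind_{I'}(s)(\ind_{t-s>j\delta}-\ind_{t-s>(j+1)\delta})$. It suffices to show that $\Gamma$ has finite rank, with bounded factors, on each piece.

Let $Y$ be a bounded causal vector-valued kernel, absolutely continuous in $t\in(s,T)$. Suppose that $\partial_tY(t,s)$ is a linear combination of those $Y(t+j\delta,s)$, $j\in\mathbb Z$, for which $s<t+j\delta<T$. Suppose also that the matrix coefficients are bounded and depend only on $t$, $j$ and $\lfloor(t-s)/\delta\rfloor$. Extend $Y(\cdot,s)$ as a constant beyond $T$.

Let $s\in(i\delta,(i+1)\delta)$, and let $\theta$ range over either $(0,s-i\delta)$ or $(s-i\delta,\delta)$. Stack the values $Y(\theta+j\delta,s)$ with $j<n$ and $\theta+j\delta>s$. This vector solves a linear ODE in $\theta$, whose coefficients depend on $s$ only through $i$ and the choice of interval. It is thus a fundamental matrix in $\theta$ times a bounded function of $s$. Hence $Y$ has finite rank on each piece.

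By \eqref{euler}--\eqref{hamilton}, this applies to $Y=(X_*,\Psi\ind_{t>s})$. So $U=\sum_j\tilde\alpha_j^\top\cD^j\cI\tilde\phi$ for bounded vector functions $\tilde\alpha_j,\tilde\phi$. Put $Z=\cI\tilde\phi(1-\cA\cI-\cB\Gamma)$. By \eqref{GU},
\[
\Gamma=\sum_j\tilde\alpha_j^\top\cD^jZ,\qquad \partial_tZ=-\tilde\phi\,(\cA\cI+\cB\Gamma)\quad\text{for }t>s.
\]
The same argument applied to $Y=(Z,\cI)$ proves (ii). All dimensions depend only on $n$.

(iii) If $B_2=C_2=0$, then \eqref{hamilton} takes the form
\[
\partial_tX_*=aX_*+A_2\cD X_*-a'\Psi,\qquad-\partial_t\Psi=a\Psi+A_2\cD^\top\Psi+a''X_*,
\]
with bounded functions $a,a',a''$. For $s<t$, integrate the derivative of $r\mapsto X_*(r,s)\Psi(r,t)-X_*(r,t)\Psi(r,s)$ over $(t,T)$. This gives
\[
\Psi(t,s)=\Psi(t,t)X_*(t,s)+A_2\int_t^{(t+\delta)\wedge T}\Psi(r,t)X_*(r-\delta,s)dr.
\]
By \eqref{euler}, $U=\cK X_*$, where $\cK$ is a multiplication operator plus a bounded kernel supported in $0<t-s<\delta$. This kernel vanishes if $A_2=0$. Put $\Theta_*=(1-\cA\cI-\cB\Gamma)^{-1}$. Then $U=\Gamma\Theta_*$ by \eqref{GU}, and $X_*=\cI\Theta_*$ because both sides solve $Y=\cI(1+\cA Y+\cB U)$. Hence $\Gamma=\cK\cI$. So $\Gamma(t,s)$ does not depend on $s$ for $s<t-\delta$, or for $s<t$ if $A_2=0$. Appending the constant $1$ to $\phi$ proves (iii).
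\end{proof}

{\bf The proof of Lemma \ref{basic}:}
\begin{proof}
Since $x^\circ=\cI\bu x^\circ$ and $u^\circ=k\bu x^\circ$, we have $l\bu O=(l\Theta^{-1})\bu x^\circ$. This is the identity in (ii). The same computation with $\cA,\cB$ in place of $a_1,a_2$ has $O=M$, and proves (i).

Write causal operators as lower triangular block matrices on $L^2(0,\tau)\oplus L^2(\tau,T)$. Then $\Theta_{21}=\Theta_{22}(a_1\cI_{21}+a_2k_{21})\Theta_{11}$. For $l=c_1\cI+c_2k$, the block $(l\Theta)_{21}=l_{21}\Theta_{11}+l_{22}\Theta_{21}$ vanishes on the common null space of $\cI_{21}\Theta_{11}$ and $k_{21}\Theta_{11}$. That space has codimension at most $\ord k+1$.

For (iii), the map $v\mapsto\E\Sigma$ is affine, and its linear part is $D_1$ plus a bounded causal kernel. It is thus a homeomorphism of $L^\infty(0,T)$. An arbitrarily small change of $v$ makes $\inf|\E\Sigma|>0$, and the cost is continuous in $v$.
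\end{proof}

{\bf The proof of Theorem \ref{finite} and of the upper bound in Theorem \ref{exp}:}
\begin{proof}
Take $L$ with $h=\delta2^{-L}\le1/2$. The times $t_i=ih\in[0,T)$ are called \emph{nodes}, and $\nu$ is their number. The \emph{service period} of a node $t$ is $[t,t+h^2)$.

Step 1: We show how to send $p$ numbers from a node $t$ to the node $t+\delta$. Choose a ratio $\varrho\ge3$, the same for nodes that differ by a multiple of $\delta$. Define the disjoint slots
\[
\Delta_a=(h^2\varrho^{-a},h^2\varrho^{1-a}),\qquad1\le a\le4p.
\]
The node $t$ sends in the first $2p$ slots if $\lfloor t/\delta\rfloor$ is even, and in the others if it is odd. Sending and receiving at one node then never overlap.

Each message $z$ is the content of a register and has two slots $\Delta_+,\Delta_-$. To send it, set $u=\pm z$ on $t+\Delta_\pm$. To receive it, use a register value $\hat x$, fixed at time $t+\delta$ and called the \emph{key}, and set
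\[
u=-(C_1x+C_2\hat x+\sigma)/D_1\qquad\text{on }t+\delta+\Delta_\pm.
\]
At time $t+\delta+r$, with $r\in\Delta_\pm$, we then have
\[
dx-(A_1x+B_1u+b)dr=\big(A_2x(t+r)\pm B_2z\big)dr+C_2\big(x(t+r)-\hat x\big)dW.
\]
The controller integrates the left-hand side against $1/(r\log\varrho)$, a probability density on each slot. Call the results $Y_\pm$. If $\|x(t+r)-x(t)\|_2\le K\sqrt r$ for $r\le h^2$, then the Minkowski inequality and the It\^o isometry give
\begin{equation}\label{decode}
\big\|Y_\pm-A_2x(t)\mp B_2z\big\|_2\le\frac{CK}{\sqrt{\log\varrho}}+|C_2|\frac{\varrho^{2p}}h\,\|x(t)-\hat x\|_2.
\end{equation}
If $B_2\ne0$, the decoded message is $(Y_+-Y_-)/(2B_2)$. In the rest of each service period set $u=0$. All errors below are measured in $\|\cdot\|_2$, and the error of the key is $\|x(t)-\hat x\|_2$.

Step 2: We define the control outside the service periods, assuming $B_2\ne0$. Let $\zeta(t)=\int_0^t\phi\,dx$, and $\zeta=0$ at negative times. By \eqref{separable},
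\[
(\Gamma\bu x)(t)=\sum_{j=0}^n\alpha_j(t)^\top\zeta(t-j\delta).
\]
Put $\zeta^0_i=\zeta(t_i)$. Node $i$ sends the components of $\zeta^0_{i-1},\dots,\zeta^{n-1}_{i-1}$. Their decoded values at node $i+2^L$ are called $\zeta^1_{i+2^L},\dots,\zeta^n_{i+2^L}$. We set $\zeta^j_{-1}=0$, and $\zeta^j_i=0$ for $j\ge1$ and $i<2^L$. Thus $\zeta_i^j$ equals $\zeta(t_i-j\delta-jh)$ plus at most $j$ decoding errors. Set
\[
u(t)=v^*(t)+\sum_{j=0}^n\alpha_j(t)^\top\zeta^j_i,\qquad t\in[t_i+h^2,t_{i+1}).
\]
Past samples of $x$ will be added to the messages in Step 4.

Suppose that all keys and decoded messages formed before some time have error at most one. Up to that time,
\[
\|u(t)\|_2\le C\Big(1+\sup_{r\le t}\big(\|x(r)\|_2+\|\zeta(r)\|_2\big)\Big).
\]
Gronwall's inequality gives a constant $K$, depending only on the data, such that up to that time
\begin{equation}\label{apriori}
\|(x,\zeta,u)(t)\|_2\le K,\qquad\|(x,\zeta)(t+r)-(x,\zeta)(t)\|_2\le K\sqrt r.
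\end{equation}
If all key errors are at most one and all decoding errors are at most $\sqrt h$, then $\E e(t)^2\le Ch$ outside the service periods. Inside them $\E e(t)^2\le C$, and their total length is at most $Ch$. By \eqref{gap},
\begin{equation}\label{Ch}
J(u)-V\le Ch.
\end{equation}
So far we need registers for $x$, $\zeta$, two generations of $(\zeta^j_i)_j$, the key and one accumulator. Their number depends only on $n$.

Step 3: We prove Theorem \ref{finite}. Let $C_2=0$, so that no key is needed and the last term of \eqref{decode} vanishes. If $B_2\ne0$, take $\varrho$ large. Induction over the decoding times, using \eqref{decode} and \eqref{apriori}, shows that every decoding error is at most $\sqrt h$. Now let $L\to\infty$ in \eqref{Ch}.

If $B_2=0$ and $A_2\ne0$, only $\zeta^0_i$ and $\zeta_i^1$ are needed, by Proposition \ref{structure}(iii). Send the single message $z=0$. Then $Y_+/A_2$ recovers $x(t_i)$ at node $i+2^L$ with any prescribed precision. Let $\phi_h$ be the average of $\phi$ between consecutive nodes, and $\zeta_h=\int_0^\cdot\phi_h\,dx$. Compute $\zeta_h(t_i)$ recursively from the recovered samples, with error at most $\sqrt h$, and use the result as $\zeta^1_{i+2^L}$. The proof of \eqref{apriori} is unchanged when $\zeta_h$ is included along with $\zeta$. It also gives $\|\zeta_h(t)-\zeta(t)\|_2\le C\|\phi_h-\phi\|_{L^2}$. Hence $J(u)-V\le Ch+C\|\phi_h-\phi\|_{L^2}^2\to0$. If $A_2=B_2=0$, then $\Gamma=\cK\cI$ is a memoryless feedback.

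Step 4: Let $B_2C_2\ne0$. We produce the keys with $2L+1$ further registers. For $0\le l<L$, the nodes of \emph{level} $l$ are those with index $(2a-1)2^l$, $a\ge1$. Write $x_{l,a}$ for the state at such a node. The nodes whose index is a multiple of $2^L$ have level $L$. A shift by $\delta$ preserves the level, and we use a ratio $\varrho_l$ at level $l$.

One register keeps the latest sample of level $L$, so the keys of level $L$ are exact. For each $l<L$ we use two registers $y_l,z_l$, initially zero, and a parameter $\gamma_l\in(0,1/2]$.
\begin{itemize}
\item At node $(2a-1)2^l$, set $z_l=x_{l,a}$ and add $\gamma_l^ax_{l,a}$ to $y_l$.
\item Every node sends $z_0,\dots,z_{L-1}$ as well, so $p=nq+L$. The node $2a\cdot2^l$ has level greater than $l$ and sends $z_l=x_{l,a}$. When the decoded value $\tilde x_{l,a}$ of this message arrives, subtract $\gamma_l^a\tilde x_{l,a}$ from $y_l$. Other received copies of $z_l$ are discarded.
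\item At node $(2a-1)2^l+2^L$, take the key $\hat x=\gamma_l^{-a}y_l$.
\end{itemize}
When this key is formed, the terms subtracted from $y_l$ are exactly those with index $a'<a$. Therefore
\[
\hat x-x_{l,a}=\sum_{a'>a}\gamma_l^{a'-a}x_{l,a'}+\sum_{a'<a}\gamma_l^{a'-a}(x_{l,a'}-\tilde x_{l,a'}),
\]
where the first sum runs over the samples already taken. If the earlier decoding errors at levels greater than $l$ are at most $\eps_{l+1}$, then \eqref{apriori} gives
\begin{equation}\label{key}
\|\hat x-x_{l,a}\|_2\le2K\gamma_l+\nu\gamma_l^{-\nu}\eps_{l+1}.
\end{equation}

Choose the parameters from level $0$ upwards, starting with $\eps_0=\sqrt h$. Given $\eps_l$, use \eqref{decode} to choose $\varrho_l$, and then $\eta_l\in(0,1]$, so that a key error at most $\eta_l$ yields decoding errors at most $\eps_l$. If $l<L$, choose $\gamma_l$, and then $\eps_{l+1}\le\eps_l$, so that the right-hand side of \eqref{key} is at most $\eta_l$.

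Keys and decoded messages are formed at finitely many times, and each error estimate uses only earlier errors. By induction in time, all keys of level $l$ have error at most $\eta_l$, and all messages of level $l$ have error at most $\eps_l$. So \eqref{Ch} holds. The controller has the form \eqref{registers} with at most $2L+C$ registers, and $h=\delta2^{-L}$. This gives $V_N-V\le C2^{-N/2}$.
\end{proof}

In the remaining proofs we use the singular value decomposition of the integration operator on an interval of length $h$. Its singular values are $h/((i-\frac12)\pi)$, $i\ge1$, and its singular functions are sines and cosines bounded by $\sqrt{2/h}$. Its squared Hilbert--Schmidt distance to the operators of rank $r$ is therefore
\begin{equation}\label{tail}
\frac{h^2}{\pi^2}\sum_{i>r}\Big(i-\frac12\Big)^{-2}\sim\frac{h^2}{\pi^2r}.
\end{equation}

{\bf The proof of the lower bound in Theorem \ref{exp}:}
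\begin{proof}
Let $(k,v)$ have order at most $N$ and put $\cE=J(u)-V$. Since $V_N$ is nonincreasing, we may assume that $N$ is large. We may also assume that $\cE$ is small and, by Lemma \ref{basic}(iii), that $\inf S>0$. We shall find an interval on which the controller fails to suppress the noise, and then bound the loss there.

Step 1: We record what the controller can know. By Lemma \ref{basic}(i), $u^\circ=(U+Z)\bu M$ for a bounded causal $Z$. Then $w^\circ=Z\bu M$, so
\begin{equation}\label{Z}
\iint Z(t,r)^2S(r)\,dt\,dr\le C\cE.
\end{equation}
Moreover $x^\circ=X\bu M$ and $A_2x^\circ+B_2u^\circ=F\bu M$, where
\[
X=X_*+\cG Z,\qquad F=A_2X+B_2(U+Z).
\]
Let $I_0$ be an interval and let $r\in I_0$ satisfy $\|Z(\cdot,r)\|_{L^2}\le|I_0|$. Then $|X(s,r)-1|\le C|I_0|$ for $s\in I_0$ with $s>r$, and $\|F(\cdot,r)\|_{L^2(I_0)}\le C|I_0|^{1/2}$.

By (A2), we can fix $I_0$ and $c_0>0$, independently of the controller, as follows. The closure of $I_0$ lies in $(0,T-\delta)$, its length is less than $\delta\wedge1$, and $G_0=\{r\in I_0:S^*(r)\ge4c_0\}$ has positive measure. In addition, $I_0$ is so short that on
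\[
G=\{r\in G_0:\ S(r)\ge c_0,\ \|Z(\cdot,r)\|_{L^2}\le|I_0|\}
\]
we have
\begin{equation}\label{good}
|X(s,r)-1|\le\tfrac14\quad(r<s\in I_0),\qquad\|F(\cdot,r)\|_{L^2(I_0)}\le\tfrac18|C_2|.
\end{equation}
By \eqref{stable} and \eqref{Z}, $|G_0\setminus G|\le C\cE$. So we may assume $|G|\ge|G_0|/2$. Let $\mu$ be Lebesgue measure restricted to $G$.

Apply Lemma \ref{basic}(ii) with $(a_1,a_2)=(A_1,B_1)$, for which $dO=((\cD F)\bu M)dt+dM$. For constants $c_1,c_2$ it gives
\[
c_1x^\circ+c_2u^\circ=(g+g\cD F)\bu M,\qquad\ord g\le N+1.
\]
On $I_0\times I_0$ put $m(s,r)=g(s+\delta,r)$ and $\gamma(s,r)=g(s+\delta,r+\delta)$. Since $|I_0|<\delta$, the kernel $m$ has rank at most $N+1$. For $s,r\in I_0$, the integrand of $(c_1x^\circ+c_2u^\circ)(s+\delta)$ with respect to $dM$ is
\begin{equation}\label{blocks}
(m+\gamma F)(s,r)\ \text{ at time }r,\qquad\gamma(s,r)\ \text{ at time }r+\delta.
\end{equation}
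Here $\gamma F$ is the composition of two causal kernels on $I_0$.

First take $(c_1,c_2)=-(C_1,D_1)/C_2$, so that
\[
\Sigma^\circ(s+\delta)/C_2=x^\circ(s)-(c_1x^\circ+c_2u^\circ)(s+\delta).
\]
Put $\lambda(s)=\sqrt{S(s+\delta)}/|C_2|$. By \eqref{iso}, for a.e.\ $s\in I_0$,
\begin{equation}\label{two}
c_0\int(X-m-\gamma F)(s,r)^2\mu(dr)+C_2^2\int_{I_0}\gamma(s,r)^2\lambda(r)^2dr\le\lambda(s)^2.
\end{equation}
Call $s$ \emph{admissible} if \eqref{two} holds and $m(s,\cdot)$ belongs to the row space of $m$. Almost every $s$ is admissible. If $s$ is admissible, $r\in G$, $r<s$, and $\lambda\ge\ell$ a.e.\ on $(r,s)$, then \eqref{good} and \eqref{two} give
\begin{equation}\label{leak}
|(X-\gamma F)(s,r)-1|\le\frac14+\frac{\lambda(s)}{8\ell}.
\end{equation}

Step 2: Put $p=N+2$ and $\eps=\frac12 16^{-2p}|G|$. We claim:
\begin{equation}\label{claim}
\text{there is an interval }I\subset I_0\text{ with }\mu(I)\ge\eps\text{ and }\lambda\ge\eps\text{ a.e.\ on }I.
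\end{equation}
Suppose not. Starting from $I_0$, we repeat the following construction $2p$ times. It replaces an interval $I=(a,a')$ by a subinterval $I'$ with $\mu(I')\ge\mu(I)/16$, so all these intervals have mass at least $2\eps$. It also produces a \emph{marker} $(\Delta,s,\ell)$. Here $\Delta\subset I\setminus I'$ is an interval, its right endpoint $s$ is admissible, and $\lambda(s)<2\ell\le\eps$.

For $j\ge0$, let $\tau_j$ be the least $\tau\in[a,a']$ such that $\lambda\ge2^{-j}\eps$ a.e.\ on $(\tau,a')$. The $\tau_j$ are nonincreasing, and equal $a$ for large $j$ because $\inf\lambda>0$. Since \eqref{claim} fails, $\mu((\tau_0,a'))<\eps$. Put $E_j=(\tau_{j+1},\tau_j)$ and $\ell^{(j)}=2^{-j-1}\eps$. Then $\lambda\ge\ell^{(j)}$ a.e.\ on $(\tau_{j+1},a')$. If $E_j$ is nonempty, the set $\{\lambda<2\ell^{(j)}\}$ has positive measure in every left neighbourhood of $\tau_j$.

\emph{Case (a): some $\mu(E_j)\ge\mu(I)/4$.} Put $\ell=\ell^{(j)}$. Choose an admissible $s\in E_j$ with $\lambda(s)<2\ell$ and $\mu((\tau_{j+1},s))\ge\mu(I)/8$. Split $(\tau_{j+1},s)$ into two intervals of equal mass. The left one is $I'$ and the right one is $\Delta$. We call this a \emph{right marker}. It satisfies $\mu(\Delta)\ge2\eps$.

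\emph{Case (b): all $\mu(E_j)<\mu(I)/4$.} Consider the $E_j$ that meet the left half of $I$, measured by $\mu$. Their total mass is at least $\mu(I)/2\ge\eps=\sum_j\ell^{(j)}$. So one of them has $\mu(E_j)\ge\ell^{(j)}$. Put $\ell=\ell^{(j)}$. Choose an admissible $s\in E_j$ with $\lambda(s)<2\ell$ such that $\Delta=(\tau_{j+1},s)$ has $\mu(\Delta)\ge\ell/2$. Let $I'=(\tau_j,a')$, whose mass is at least $\mu(I)/4$. We call this a \emph{left marker}.

Keep $p$ markers of the same kind, and number them $(\Delta_i,s_i,\ell_i)$ from left to right. Later markers lie in the interval $I'$ of earlier ones. This gives the following.
\begin{itemize}
\item For right markers, $\lambda\ge\ell_i$ a.e.\ on $(\inf\Delta_j,s_i)$ when $j\le i$. Also $\ell_i^2/\mu(\Delta_j)\le\eps$ for all $i,j$.
\item For left markers, $\lambda\ge\ell_j$ a.e.\ on $(\inf\Delta_j,s_i)$ when $j\le i$. Also $\ell_j^2/\mu(\Delta_j)\le\eps$ for all $j$. Finally, $\ell_j\le\ell_i$ for $j<i$. Indeed, $\{\lambda<2\ell_i\}$ has positive measure in the interval $I'$ of marker $j$. So $\ell_j<2\ell_i$, and $\ell_j/\ell_i$ is a power of two.
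\end{itemize}

Step 3: We derive a contradiction. Let ${\bf m}_{ij}$ and ${\bf t}_{ij}$ be the $\mu$-averages over $\Delta_j$ of $m(s_i,\cdot)$ and $(X-\gamma F)(s_i,\cdot)$. The $p\times p$ matrix ${\bf m}$ has rank at most $p-1$. The matrix ${\bf t}$ is lower triangular by causality. By \eqref{two},
\[
|{\bf m}_{ij}-{\bf t}_{ij}|\le2\ell_i/\sqrt{c_0\mu(\Delta_j)}.
\]
For left markers, multiply the $(i,j)$ entries of both matrices by $\ell_j/\ell_i$, which preserves their ranks. For right markers, leave them unchanged. In both cases \eqref{leak} and Step 2 give
\[
{\bf t}_{ii}\ge\tfrac12,\qquad|{\bf t}_{ij}|\le\tfrac32,\qquad|{\bf m}_{ij}-{\bf t}_{ij}|\le2\sqrt{\eps/c_0}\le2c_0^{-1/2}16^{-p}.
\]
Forward substitution bounds ${\bf t}^{-1}$ by $4^p$ in the maximum row sum norm. So ${\bf t}^{-1}({\bf m}-{\bf t})$ has norm at most $2pc_0^{-1/2}4^{-p}$, which is less than one for large $N$. Then ${\bf m}$ is invertible, a contradiction. This proves \eqref{claim}.

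Step 4: We bound the loss. Cut the interval of \eqref{claim} into $N$ equal parts, and let $I$ be a part of largest mass. Put $G'=G\cap I$ and $\mu_1=|G'|$. Then $|I|\le1/N$ and $\mu_1\ge\eps/N$. Use \eqref{blocks} again, now with $(c_1,c_2)=(0,1)$. For the corresponding $m,\gamma$,
\[
(U+Z)(s+\delta,r)=(m+\gamma F)(s,r),\qquad\gamma(s,r)=(U+Z)(s+\delta,r+\delta).
\]
We have $S\ge C_2^2\eps^2$ on $I+\delta$ and $S\ge c_0$ on $G'$. Hence \eqref{Z} gives
\[
\|\gamma\|^2_{L^2(G'\times I)}+\|F\|^2_{L^2(I\times G')}\le C\Big(\frac{\mu_1}N+\frac\cE{\eps^2}\Big),\qquad
\|Z(\cdot+\delta,\cdot)\|_{L^2(G'\times G')}\le C\sqrt\cE.
\]
The first bound also holds for $\|\gamma F\|_{L^2(G'\times G')}$.

By Proposition \ref{structure}(i), $U(s+\delta,r)-K_3(s+\delta)\ind_{s>r}$ is uniformly within $C/N$ of a kernel of rank at most $C$ on $I\times I$. To see this, freeze $s$ in the Lipschitz factors. Also $|K_3|\ge c$ on $I_0+\delta$. Thus the kernel $\ind_{s>r}$ on $G'\times G'$ is within $C(\mu_1/N+\cE/\eps^2+\sqrt\cE)$ of a kernel of rank at most $N+C$.

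The change of variable $s\mapsto|G'\cap(0,s)|$ turns $\ind_{s>r}$ into the integration operator on $(0,\mu_1)$. By \eqref{tail}, the distance just estimated is at least $c\mu_1/\sqrt N$. For large $N$ we obtain $\cE/\eps^2+\sqrt\cE\ge c\eps N^{-3/2}$. Since $\eps\ge c2^{-8N}$, it follows that $\cE\ge c\eps^3N^{-3}\ge c2^{-25N}$.
\end{proof}

Theorem \ref{alg} needs an approximation result. Let $d_N(k)$ be the Hilbert--Schmidt distance from $k$ to the kernels of order at most $N$, causal or not. Then $d_{N+r}(k+l)\le d_N(k)+d_r(l)$.

Given a partition of $(0,T-\delta)$ into $r$ cells $I_j$, the kernel $\cD\cI$ is a sum of two parts. One has rank at most $r$. The other is the direct sum of the integration operators from $L^2(I_j)$ to $L^2(I_j+\delta)$, which we call the \emph{blocks}. Discarding the blocks of an equal partition gives
\begin{equation}\label{perturb}
d_r(f\cD\cI g)\le(T/r)^{1/2}\min\big\{\|f\|_\infty\|g\|_{L^2(0,T-\delta)},\ \|f\|_{L^2(\delta,T)}\|g\|_\infty\big\}.
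\end{equation}

\begin{lemma}\label{approx}
Let $f,g$ be bounded functions and $\kappa(s)=|f(s+\delta)g(s)|$.

{\rm(i)} $\liminf_NN\,d_N(f\cD\cI g)^2\ge\Lambda(\kappa)/\pi^2$.

{\rm(ii)} For each $\eps>0$ and all large $N$ there is a bounded causal $l_N$, of order at most $N$, such that $Y_N=l_N-\cD\cI$ satisfies
\[
\limsup_NN\|fY_Ng\|^2\le\frac{\Lambda(\kappa)}{\pi^2}+\eps,\qquad\|Y_N\|_{\rm op}+\sup_s\|Y_N(\cdot,s)\|^2_{L^2}=O(1/N).
\]

{\rm(iii)} A regular kernel is uniformly within $O(1/r)$ of a bounded causal kernel of order $O(r)$.
\end{lemma}

\begin{proof}
(i) Let $h=\delta/p$ with $p$ an integer, and let $I_j$ be the cells $(jh,(j+1)h)$ contained in $(0,T-\delta)$. Suppose first that $f(\cdot+\delta)$ and $g$ are constant on each cell and zero on the rest of $(0,T-\delta)$. Write $\kappa_j$ for the value of $\kappa$ on $I_j$.

Take approximants $k_N$ that realize the lower limit along a subsequence. Passing to a further subsequence, assume that $\pi^2N$ times the squared error on $(I_j+\delta)\times(0,T)$ converges to some $\theta_j$. Let $I$ be a union of at most $p$ consecutive cells. On $(I+\delta)\times I$ the kernel $k_N$ has rank at most $N$. Multiply the rows in $I_j+\delta$ by a weight $\omega_j\ge0$. Adding the counting functions of the weighted blocks shows that their direct sum has $i$-th singular value asymptotic to $\sum_{I_j\subset I}\omega_j\kappa_jh/(\pi i)$. Best approximation by operators of rank $N+O(1)$ therefore gives
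\[
\sum_{I_j\subset I}\omega_j^2\theta_j\ge\Big(\sum_{I_j\subset I}\omega_j\kappa_jh\Big)^2.
\]
In particular, $\theta_j>0$ if $\kappa_j>0$. For these $j$ take $\omega_j=\kappa_jh/\theta_j$ and $\rho_j=(\kappa_jh)^2/\theta_j$. For the others take $\omega_j=\rho_j=0$. The inequality becomes $\sum\rho_j\ge(\sum\rho_j)^2$, so $\sum_{I_j\subset I}\rho_j\le1$. The function $\rho=\sum_j\rho_j\ind_{I_j}/h$ is feasible, because $t\mapsto\int_t^{t+\delta}\rho$ is affine between grid points. Hence $\sum_j\theta_j\ge\int\kappa^2/\rho\ge\Lambda(\kappa)$.

For general $f,g$, take uniformly bounded step approximations that converge in $L^2$, and apply \eqref{perturb} with $r=\lceil\eta N\rceil$. The functional $\Lambda$ is convex, even and homogeneous of degree two, since $(\kappa,\rho)\mapsto\kappa^2/\rho$ is convex. So $\sqrt\Lambda$ is a seminorm, and it is continuous on $L^1$ by \eqref{Lbounds}. Let $N\to\infty$, then $h\to0$, and then $\eta\to0$.

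(ii) Choose a feasible $\rho$ with $\int\kappa^2/\rho<\Lambda(\kappa)+\eps$. By mixing it with the constant $1/\delta$, we may assume $\rho\ge\rho_*>0$. Partition $(0,T-\delta)$ into equal cells of length $h\le\delta$. Put $\rho_j=\int_{I_j}\rho$ and $\eta=\max_j\rho_j$. Define $l_N$ by truncating the singular value expansion of the $j$-th block at rank $\lfloor N\rho_j/(1+3\eta)\rfloor$.

The rectangle $(\tau,T)\times(0,\tau)$ meets only the blocks whose cells meet $(\tau-\delta,\tau)$. These cells have total mass at most $1+2\eta$, so $\ord l_N\le N$ for large $N$. The singular value decomposition gives $\|Y_N\|_{\rm op}=O(1/N)$. It also shows that, for large $N$, every row and column of $Y_N$ has squared norm at most $C/(\rho_*N)$. Let $f_h,g_h,\rho_h$ be the cell averages, with $f$ averaged over $I_j+\delta$. By \eqref{tail},
\[
\limsup_NN\|fY_Ng\|^2\le\frac{1+3\eta}{\pi^2}\int_0^{T-\delta}\frac{f_h(s+\delta)^2g_h(s)^2}{\rho_h(s)}ds
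+\frac{C'}{\rho_*}\big(\|f^2-f_h^2\|_{L^1(\delta,T)}+\|g^2-g_h^2\|_{L^1(0,T-\delta)}\big),
\]
with $C'$ independent of $h$. As $h\to0$, the right-hand side tends to $\pi^{-2}\int\kappa^2/\rho$.

(iii) Let $\underline t$ be the largest multiple of $T/r$ not exceeding $t$. Replace each Lipschitz factor $Y(t,s)$ by $Y(\underline t,s)\ind_{s<\underline t}+Y(s+,s)\ind_{\underline t\le s<t}$, which has order at most $r+1$.
\end{proof}

{\bf The proof of Theorem \ref{alg}:}
\begin{proof}
Put $r=\lceil N^{2/3}\rceil$, $f=\cR^{1/2}K_3$ and $g=\sqrt{S^*}$. We have $\Lambda(\kappa)>0$ by (A2) and \eqref{Lbounds}.

Step 1: We prove the upper bound. By Proposition \ref{structure}(i) and Lemma \ref{approx}(ii)--(iii), there is a bounded causal $k$ of order at most $N$ such that $Y=k-\Gamma$ is uniformly within $O(1/r)$ of $K_3Y_{N'}$, where $N'=N-O(r)$. Thus
\[
\|Y\|_{\rm op}=O(N^{-2/3}),\qquad\|Y\|^2+\sup_s\|Y(\cdot,s)\|_{L^2}^2=O(1/N).
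\]
Let $\cE=J(u)-V$ for the controller $(k,v^*)$. We have
\[
e=Y\bu M^*+Y\beta^*+Y\bu(x-x^*).
\]
In $L^2(dt\times d\mathbb P)$, the second term has norm $O(N^{-2/3})$. The third has norm $O(\sqrt{\cE/N})$, by \eqref{stable}. Since $\widehat H-\cR$ is Hilbert--Schmidt,
\[
\E\big\langle\widehat H(Y\bu M^*),Y\bu M^*\big\rangle=\|\cR^{1/2}Yg\|^2+O(\|Y\|_{\rm op}\|Y\|)=\|fY_{N'}g\|^2+o(1/N).
\]
By \eqref{gap}, $\limsup_NN\cE\le\Lambda(\kappa)/\pi^2+\eps$, and $\eps$ is arbitrary.

Step 2: We bound the signal-to-noise ratio of the plant. Let $(k,v)$ have order at most $N$, with $\cE=J(u)-V\le1$ and $\inf S>0$. In Lemma \ref{basic}(ii), take $a_1=a_2=0$ if $\sigma_0\ne0$. Otherwise $B_2=0$, and we take
\[
a_1=A_1-A_2C_1/C_2,\qquad a_2=B_1-A_2D_1/C_2.
\]
Then $dO=\chi\,dt+dM$, where $\chi=\beta^\circ$ in the first case and $\chi=(A_2/C_2)\Sigma^\circ$ in the second. In both cases
\[
\int_0^T\frac{\E\chi(t)^2}{S(t)}dt\le C,
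\]
using \eqref{stable} in the first. Write $\chi=l\bu M$ and $l_S=S^{-1/2}lS^{1/2}$. By \eqref{iso}, $\|l_S\|\le C$. Split $(0,T)$ into a bounded number of intervals on which the diagonal blocks of $l_S$ have norm at most $1/2$. Block triangular inversion gives $\|(1+l_S)^{-1}\|_{\rm op}\le C$. Hence $L_2=(1+l_S)^{-1}-1$ satisfies $\|L_2\|\le C$.

Step 3: We prove the lower bound. Put $\tilde k=k\Theta$ and $\tilde\Gamma=\Gamma(1-a_1\cI-a_2\Gamma)^{-1}$. Then $\ord\tilde k\le N+1$, and the resolvent identity gives
\[
(k-\Gamma)\Theta=(1+a_2\tilde\Gamma)^{-1}(\tilde k-\tilde\Gamma).
\]
Put $Y=\cR^{1/2}(\tilde k-\tilde\Gamma)S^{1/2}$, and $\Xi=\Pi^\top\widehat H\Pi$ with $\Pi=(1+a_2\tilde\Gamma)^{-1}\cR^{-1/2}$. Since $e^\circ=\big((k-\Gamma)\Theta(1+l)\big)\bu M$,
\[
\cE\ge\E\langle\widehat He^\circ,e^\circ\rangle=\|Y'\|^2,\qquad Y'=\Xi^{1/2}Y(1+l_S).
\]
The operator $\Xi$ does not depend on the controller. It is positive and invertible, and $\Xi-1$ is Hilbert--Schmidt. So $L_1=\Xi^{-1/2}-1$ satisfies $\|L_1\|\le C$, and $Y=(1+L_1)Y'(1+L_2)$. Each $L_i$ is within $Cr^{-1/2}$, in operator norm, of an operator of rank at most $r$. It follows that
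\[
d_{N+1+2r}\big(\cR^{1/2}\tilde\Gamma S^{1/2}\big)\le d_{2r}(Y)\le(1+Cr^{-1/2})\sqrt\cE.
\]
The kernel $\tilde\Gamma-K_3\cD\cI$ is regular by Proposition \ref{structure}(i), and $\|S\|_{L^1}\le C$. We remove this kernel by Lemma \ref{approx}(iii). We then replace $S^{1/2}$ by $g$, using \eqref{perturb} and \eqref{stable}. The result is
\[
d_{N+\lceil Cr\rceil}(f\cD\cI g)\le(1+Cr^{-1/2})\sqrt\cE+C/r.
\]
Since $r=o(N)$ and $1/r=o(N^{-1/2})$, Lemma \ref{approx}(i) and Lemma \ref{basic}(iii) give $\liminf_NN(V_N-V)\ge\Lambda(\kappa)/\pi^2$.
\end{proof}

\end{document}
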